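# Limits of Client Selection for Convex Distributed Minimax Optimization over Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client sampling for distributed minimax optimization is usually designed by minimizing a convergence bound, which leaves open what the channel actually permits. We answer this question trace by trace for convex Lipschitz losses in high dimension, with exact subgradients, free scalar loss reports, $T$ rounds, and a budget on total uplink time. To each sequence of upload times we assign an explicit value $\mathcal E$. Every deterministic algorithm has worst-case error at least $\mathcal E/4$, even if it knows the future channel. For the worst-client objective, one deterministic algorithm that sees only the current channel attains duality gap $O(\mathcal E\log^{3/2}T)$ on every trace, whatever the number $N$ of clients. The lower bound extends to randomized algorithms when uploads are limited only by outages. If uniform weights are feasible, it extends to them on all traces with a loss of $O(N^{3/2})$. Under the same condition and for fixed $N$, knowing the future channel is worth a factor $\Theta(\sqrt{\log T})$ in the worst case.**

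## I. INTRODUCTION

Agnostic federated learning (FL) [2] trains a model against the worst mixture of $N$ client losses:

$$\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w):=\max_{p\in\mathcal P}\sum_{n=1}^Np_nf_n(w).\tag{1}$$

Xu, Liang, Boudreau, and Sokun [1] studied (1) when the time to upload a gradient depends on both the client and the round. Their algorithm, CE-MINIMAX, samples client $n$ with probability $q_n$. It chooses $q$ in each round to balance the expected upload time against the term $\sum_np_n/q_n$ in its convergence bound.

We ask how far the convex guarantee of [1] can be improved, by any algorithm, on a given sequence of upload times. Three difficulties arise: i) The order of the cheap rounds matters, because information must pass back and forth between clients. ii) The server can adapt its selection to the losses and pay for expensive uploads where they help most. iii) The server knows neither the future channel nor the worst mixture, and together these determine which rounds are useful.

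Our results concern convex Lipschitz losses with exact subgradients and free loss reports. The lower bounds require high dimension.

- We define a value $\mathcal E$ for every channel trace and budget, and show that no deterministic algorithm guarantees an error below $\mathcal E/4$. Randomized algorithms obey the same bound on traces with only outages. When $\mathcal P$ contains the uniform weights, they obey the bound $\mathcal E/(12N^{3/2})$ on all traces.
- We give a deterministic algorithm, LEVEL-SELECT, that uses at most one upload per round and no channel forecast. When $\mathcal P$ is the full simplex, its duality gap is $O(\mathcal E\log^{3/2}T)$ on every trace. For other $\mathcal P$ it loses a factor $\sqrt{N+1}$, which deterministic algorithms cannot avoid in general, up to logarithms.
- For fixed $N$, with uniform weights feasible, we determine the optimal error on every trace up to a constant. We show that the worst-case price of not knowing the future channel is $\Theta(\sqrt{\log T})$.

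Section II reviews earlier work, and Section III sets up the model. Section IV states the results, Section V evaluates them on a fading channel, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. Client Sampling and Lower Bounds

Communication for (1) has been reduced by local updates [3], compression [4], and channel-aware sampling [1]. For a fixed weighted sum, there are upper bounds under delay-aware sampling [5], loss-based selection [6], and arbitrary participation [7].

Two lower bounds are closest to ours. Mohri et al. [8] bound the cost of minimizing a convex finite sum whose components have different prices, constant in time. Eichner et al. [9] show that $K$ cycles of block-cyclic participation force an error $\Omega(1/K)$, building on [10], [11]. Neither treats prices that vary over time. Our hard instances combine the resisting oracle of Nemirovski and Yudin [12] with the chains and random rotations of [10], [11]. Carmon et al. [13] used such chains for a maximum of losses.

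### B. Level Methods and Online Algorithms

LEVEL-SELECT is a level method in the sense of [14], with the usual projection replaced by a rule for chasing nested convex sets. Bubeck et al. [15] bounded the total movement of the Steiner point by $O(\sqrt{d\log T})$ in dimension $d$. We use their integration-by-parts and concentration argument. Averaging regularized minimizers over Gaussian perturbations is also a known device; see [16] and the account in [17, Sec. 1.2].

We need a dimension-free bound in all directions simultaneously. To obtain it, we let the covariance grow adaptively and track its resolvents, in the spirit of [18]. For fixed $N$, we also use communication sliding [19] and the threshold arguments of online knapsack [20].

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Learning Problem

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, and let each $f_n:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. For another radius and Lipschitz constant, all errors are multiplied by their product. An instance consists of the losses and a fixed choice of subgradients.

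The set $\mathcal P$ is a nonempty closed convex subset of the simplex $\Delta_N$. The case $\mathcal P=\Delta_N$ is the *worst-client objective*. Write $f=(f_1,\dots,f_N)$ and $\sigma(z)=\max_{p\in\mathcal P}\langle p,z\rangle$, so that $\Phi=\sigma\circ f$.

The *error* of $\hat w$ is $\Phi(\hat w)-\min_{\mathcal W}\Phi$. For any $\hat p\in\mathcal P$, it is at most the duality gap used in [1],

$$\mathrm{gap}(\hat w,\hat p)=\Phi(\hat w)-\min_{w\in\mathcal W}\langle\hat p,f(w)\rangle.$$

### B. Channel and Communication Budget

A *trace* is an array $c_{t,n}\in[0,\infty]$, where $t\in[T]$, $n\in[N]$, and $T\ge2$. The entry $c_{t,n}$ is the upload time of client $n$ in round $t$. The client is *reachable* if this time is finite.

The server initially knows $T$, $\mathcal P$, the vector $f(0)$, and a budget $B\in(0,\infty)$. Round $t$ proceeds as follows.

1. The server learns $(c_{t,n})_n$ and broadcasts a model $w_t\in\mathcal W$.
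2. Each reachable client reports the scalar $f_n(w_t)$.
3. The server selects a set $S_t$ of clients, and each uploads a subgradient at $w_t$.

The selections must satisfy

$$\sum_{t=1}^T\sum_{n\in S_t}c_{t,n}\le B.\tag{2}$$

The server then outputs $\hat w\in\mathcal W$. As in [1], broadcasts, scalars, and computation are not charged. Unlike [1], all reachable clients report, and their replies are exact.

An algorithm in this protocol is *causal*. It is *clairvoyant* if it also receives the whole trace in advance. An *outage trace* has all entries in $\{0,\infty\}$, so the budget plays no role.

## IV. CLIENT SELECTION ON EVERY CHANNEL TRACE

### A. Outline of LEVEL-SELECT

Before round $t$, the server holds a lower and an upper model of each loss:

$$\underline f_{t,n}(w)=\max\Big\{f_n(0)-1,\ \max_{s<t:\,n\in S_s}\big[f_n(w_s)+\langle g_{s,n},w-w_s\rangle\big]\Big\},\tag{3}$$

$$\overline f_{t,n}(w)=\min_\theta\Big\{\sum_s\theta_sf_n(w_s)+\Big\|w-\sum_s\theta_sw_s\Big\|\Big\}.\tag{4}$$

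Here $g_{s,n}$ is the uploaded subgradient and $w_0=0$. The probability vector $\theta$ is supported on $s=0$ and the rounds $s<t$ in which client $n$ reported. Both models are convex and 1-Lipschitz, and on $\mathcal W$ they satisfy

$$f_n(0)-1\le\underline f_{t,n}\le f_n\le\overline f_{t,n}\le f_n(0)+1.$$

Let $\underline\Phi_t$ and $\overline\Phi_t$ be the minima of $\sigma\circ\underline f_t$ and $\sigma\circ\overline f_t$ over $\mathcal W$. Their difference $G_t=\overline\Phi_t-\underline\Phi_t$ is nonincreasing, and $G_1=1$.

The algorithm works in phases, each with a level $\nu$ and a set $Z$ of target loss vectors.

- If $\mathcal P=\Delta_N$, let $Z=\{\nu\mathbf 1\}$ and $R=1$.
- Otherwise, let $Z=\{z:\|z-f(0)\|_\infty\le1,\ \sigma(z)\le\nu\}$ and $R=\sqrt{N+1}$.

Within a phase, the sets

$$\mathcal K_t=\{(w,z)\in\mathcal W\times Z:\ \underline f_t(w)\le z\}\tag{5}$$

are nested and lie in a ball of radius $R$. The server picks points in them by the following rule, translated and scaled to that ball.

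**Lemma 1.** *There is a deterministic online rule with the following property. Given at most $T+1$ nonempty closed convex sets $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ in a Euclidean unit ball, it selects $x_t\in\mathcal K_t$ such that the steps $v_t=x_{t+1}-x_t$ satisfy $\sum_t\|v_t\|^2\le6$. Moreover, there are $\mu_t>0$ with $\sum_t\mu_t\le1$ and*

$$\sum_t\frac{\langle u,v_t\rangle^2}{\mu_t}\le\Lambda^2\|u\|^2\quad\text{for every }u,\tag{6}$$

*where $\Lambda=O(\log^{3/2}T)$ does not depend on the dimension.*

*Proof.* See Appendix A. □

By (6) and Cauchy–Schwarz, every 1-Lipschitz affine function has total variation at most $\Lambda$ along the selected points. This is what controls a client during the rounds in which it is too expensive to use.

> **Algorithm 1: LEVEL-SELECT**
>
> Set $\lambda=16R^2(1+2\ln(T+1))/B$. For $t=1,\dots,T$:
>
> 1. If $G_t\le(T+1)^{-1/2}$, stop.
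> 2. If $t=1$ or $G_t\le\frac34\bar G$, begin a phase: set $\bar G=G_t$ and $\nu=(\underline\Phi_t+\overline\Phi_t)/2$, and restart the rule of Lemma 1.
> 3. Obtain $(w_t,z_t)\in\mathcal K_t$ from the rule, and broadcast $w_t$.
> 4. For each reachable client, compute $r_{t,n}=f_n(w_t)-z_{t,n}$.
> 5. Among the clients with $r_{t,n}>\sqrt{\lambda c_{t,n}}$, if there are any, select one with the largest $r_{t,n}$.
>
> **Output:** With the final models, return a minimizer $\hat w$ of $\sigma\circ\overline f$ and a maximizer $\hat p\in\mathcal P$ of $\min_{w\in\mathcal W}\langle p,\underline f(w)\rangle$.

### B. Convergence Analysis

**Definition 1 (Value of a trace).** *Set $c_{T+1,n}=0$. A profile consists of $p\in\mathcal P$, numbers $b_1,\dots,b_{T+1}>0$ with sum at most 1, and vectors $\gamma_1,\dots,\gamma_{T+1}\in\mathbb R_+^N$ such that*

$$\gamma_{t,n}^2\le b_t+\frac{c_{t,n}}B\quad\text{for all }t,n,\tag{7}$$

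$$\sum_{t=1}^T\frac{(\gamma_{t+1,n}-\gamma_{t,n})^2}{b_t}\le1\quad\text{for all }n.\tag{8}$$

*The value $\mathcal E$ is the supremum of $\min_t\langle p,\gamma_t\rangle$ over all profiles.*

One may read $\gamma_{t,n}$ as the excess loss of client $n$ in round $t$, and $b_t$ as the share of the solution's squared norm disclosed in that round. Condition (7) prevents a cheap client from keeping a large excess. Condition (8) limits how often the excess can move between clients.

Constant profiles show that $\mathcal E\ge(T+1)^{-1/2}$. Condition (7) at $t=T+1$ gives $\mathcal E\le1$.

**Theorem 1 (Upper bound).** *On every trace and instance, in any dimension, LEVEL-SELECT satisfies (2) and*

$$\mathrm{gap}(\hat w,\hat p)\le768\,R\Lambda\,\mathcal E.\tag{9}$$

*For the worst-client objective, this is $O(\mathcal E\log^{3/2}T)$ with an absolute constant.*

*Proof.* See Appendix B. □

### C. Lower Bounds

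Let $W_k=(1^k2^k\cdots N^k)^k$ be the word that lists each client $k$ times in turn, and repeats this list $k$ times. A word $n_1\cdots n_M$ is *affordable* if there are rounds $t_1<\dots<t_M$ with $\sum_jc_{t_j,n_j}\le B$. The *depth* $h$ of the trace is the largest $k\ge0$ for which $W_k$ is affordable.

**Theorem 2 (Lower bounds).** *Fix a trace and a budget. The following statements hold for clairvoyant algorithms, even if unreachable clients also report their losses.*

*(i) If $d\ge2T+2$, every deterministic algorithm has error at least $\mathcal E/4$ on some instance.*

*(ii) On an outage trace, for large enough $d$, every randomized algorithm has expected error at least $\mathcal E/4$ on some instance.*

*(iii) If $\mathbf 1/N\in\mathcal P$ and $d$ is large enough, every randomized algorithm has, on some instance, expected error at least*

$$\frac1{3N^{3/2}(h+1)}\ \ge\ \frac{\mathcal E}{12N^{3/2}}.$$

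*Proof.* See Appendix C. □

**Remark 1.** The proof of (iii) gives the stated error with probability at least $7/8$ on a random instance. An algorithm with expected uplink time at most $B/2$ stays within $B$ with probability at least $1/2$. Hence (iii) applies to it with a smaller constant. This covers CE-MINIMAX with any sampling probabilities that meet this expected budget.

**Remark 2.** For deterministic algorithms and general $\mathcal P$, the factor $R$ in (9) is necessary up to logarithms. Take $\mathcal P=\{\mathbf 1/N\}$, $c\equiv1$, $B=N/2$, and $T=N$. Applying (7) in the round with the least $b_t$ gives $\mathcal E\le\sqrt{3/N}$. Now answer every request with zero. Give each client that never uploaded the loss $\langle e,w\rangle$, where $e$ is a unit vector orthogonal to all broadcasts and the output. Give the others zero loss. The error is at least $1/2$.

### D. Value of Channel Foresight

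**Theorem 3.** *For every $\mathcal P$, the following statements hold.*

*(i) On each trace with $h\ge1$, a deterministic clairvoyant algorithm has error at most $N(N+7)/h$.*

*(ii) One deterministic causal algorithm has error $O\big(N^{5/2}\sqrt{\log T}/(h+1)\big)$ on every trace.*

*(iii) Let $T\ge16N$, let $J=\lfloor\log_4(T/N)\rfloor-1$, and let $d$ be large enough. For every randomized causal algorithm, there are a trace with $h\ge1$ and an instance on which its expected error is at least*

$$\max\Big\{\frac{\sqrt{J/N}}{15h},\ \frac{\sqrt J}{22}\,\mathcal E\Big\}.$$

*Proof.* See Appendix D. □

**Remark 3.** Fix $N$ and suppose $\mathbf 1/N\in\mathcal P$. By Theorems 2(iii) and 3(i), the optimal clairvoyant error is $\Theta(1/(h+1))$ on every trace, with or without randomization. By Theorem 3(ii) and (iii), the best ratio to this optimum that a causal algorithm can guarantee over all traces is $\Theta(\sqrt{\log T})$.

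## V. EVALUATION ON A FADING CHANNEL

Consider the worst-client objective with $N\ge2$ and $B=T$. Divide the rounds into $K$ blocks of length $\tau$, where $N$ divides $K$. The clients take turns being *faded* for one block, in cyclic order. The faded client has upload time $H\in[1,\infty]$, and all others have upload time 1.

**Proposition 1.** *On this trace, with absolute constants,*

$$\mathcal E=\Theta\left(\frac1{\sqrt T}+\min\Big\{\frac{\tau}{T\sqrt N},\ \frac1N\sqrt{\frac HT}\Big\}\right).\tag{10}$$

*Proof.* See Appendix E. □

Thus $\mathcal E$ keeps the order $T^{-1/2}$ of a channel without fading exactly when the fades are short, $\tau=O(\sqrt{NT})$, or shallow, $H=O(N^2)$. For $N=2$ and $H=\infty$, the second term has the order $1/K$ found in [9].

For comparison, the bound in [1, Theorem 1] is at least of order

$$\frac1T\Big(\sum_{t,n}p_n^{(t)}/q_n^{(t)}\Big)^{1/2}$$

for every step size. If $\sum_{t,n}q_n^{(t)}c_{t,n}\le B$, the sampling probabilities of the faded clients sum to at most $T/H$. Their reciprocals then sum to at least $TH$. So whenever the weights $p^{(t)}$ stay within a constant factor of uniform, that bound is $\Omega(\sqrt{H/(NT)})$.

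With $N=2$, $\tau=\sqrt T$, and $H=T$, this does not tend to zero, whereas LEVEL-SELECT has gap $O(T^{-1/2}\log^{3/2}T)$.

## VI. CONCLUSION

For convex Lipschitz worst-client learning in high dimension, with exact replies and free loss reports, $\mathcal E$ determines the optimal deterministic error on every trace within $O(\log^{3/2}T)$. No channel forecast is needed to attain this accuracy.

Two gaps remain when $N$ grows with $T$. The logarithmic factor is not known to be sharp, and under a binding budget the randomized lower bound loses a factor $N^{3/2}$. We have not treated mini-batch noise or non-convex losses. LEVEL-SELECT also stores all replies and evaluates Gaussian integrals, and we have not optimized its computation.

## APPENDIX A: PROOF OF LEMMA 1

Set $M=T+1$, $a=2\sqrt{\ln M}$, $A=2a+7$, and $L=\lceil2\log_2M\rceil$. Let $s_j=2^{-j}$ for $0\le j\le L$. We prove the lemma with $\Lambda=\sqrt5A(L+1)$.

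*The rule.* Let $\Pi_{\mathcal K}$ denote projection onto $\mathcal K$, and let $\zeta$ be a standard Gaussian vector. Define

$$x(\mathcal K,\Sigma)=\mathbb E\,\Pi_{\mathcal K}(\Sigma^{1/2}\zeta)\in\mathcal K.$$

The rule selects $x_t=x(\mathcal K_t,\Sigma_t)$, starting from $\Sigma_1=\Sigma_2=0$. We show by induction that all covariances have trace at most 1.

Once $v_t$ is known, write $v_t=\sum_{j=0}^Lv_t^j$. For $j<L$, the vector $v_t^j$ is the component in the eigenspaces of $\Sigma_{t+1}$ with eigenvalues in $(s_j/2,s_j]$. For $j=L$, the range is $[0,s_L]$. Set

$$\rho_t^2=\sum_js_j\|v_t^j\|^2,\qquad \chi_j=s_j^{-1/2}(\Sigma_{t+1}+s_jI)v_t^j,$$

$$\Sigma_{t+2}=\Sigma_{t+1}+\frac1{4A\rho_t}\sum_j\chi_j\chi_j^\top,\tag{11}$$

with no update if $v_t=0$. Since $\|\chi_j\|^2\le4s_j\|v_t^j\|^2$, this update adds at most $\rho_t/A$ to the trace.

*A potential.* Define

$$\Psi_{\mathcal K}(\xi)=\max_{x\in\mathcal K}\{\langle\xi,x\rangle-\tfrac12\|x\|^2\},\qquad \bar\Psi(\mathcal K,\Sigma)=\mathbb E\,\Psi_{\mathcal K}(\Sigma^{1/2}\zeta).$$

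The function $\Psi_{\mathcal K}$ is convex, and its gradient $\Pi_{\mathcal K}$ is 1-Lipschitz. We have $\bar\Psi\ge-1/2$ by Jensen's inequality, and $\bar\Psi(\mathcal K,0)\le0$. For a Lipschitz $C^1$ function $\psi$, Gaussian integration by parts gives

$$\Sigma^{1/2}\,\mathbb E\nabla\psi(\Sigma^{1/2}\zeta)=\mathbb E[\zeta\,\psi(\Sigma^{1/2}\zeta)].\tag{12}$$

Assume $\operatorname{tr}\Sigma_{m+1}\le1$, and let $t\le m$. Write $v_t=v'+v''$, where $v'=x(\mathcal K_t,\Sigma_{t+1})-x(\mathcal K_t,\Sigma_t)$.

*Change of covariance.* Let $\kappa_t=\operatorname{tr}(\Sigma_{t+1}-\Sigma_t)$, and let $\xi'\sim\mathcal N(0,\Sigma_{t+1}-\Sigma_t)$ be independent of $\zeta$. Projections are nonexpansive, so $\|v'\|^2\le\kappa_t$. By convexity and smoothness,

$$\psi(\xi):=\mathbb E_{\xi'}\Psi_{\mathcal K_t}(\xi+\xi')-\Psi_{\mathcal K_t}(\xi)\in[0,\kappa_t/2].$$

Thus the potential rises by at most $\kappa_t/2$, and (12) gives $\|\Sigma_t^{1/2}v'\|\le\kappa_t/2$. Also $v'^\top(\Sigma_{t+1}-\Sigma_t)v'\le\kappa_t^2$. Therefore $\|\Sigma_{t+1}^{1/2}v'\|\le3\kappa_t/2$.

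*Change of set.* Now let $\psi=\Psi_{\mathcal K_t}-\Psi_{\mathcal K_{t+1}}$ and $\xi=\Sigma_{t+1}^{1/2}\zeta$. The potential drops by $D_t=\mathbb E\psi(\xi)$. Strong concavity and the unit radius give

$$\tfrac12\|\Pi_{\mathcal K_t}\xi-\Pi_{\mathcal K_{t+1}}\xi\|^2\le\psi(\xi)\le2\|\xi\|+\tfrac12.$$

Hence $\|v''\|^2\le2D_t$ and $(\mathbb E\psi^2)^{1/2}\le5/2$. By (12), for some standard normal variable $Y$,

$$\|\Sigma_{t+1}^{1/2}v''\|=\mathbb E[Y\psi]\overset{(a)}\le aD_t+\tfrac52\big(\mathbb E(Y-a)_+^2\big)^{1/2}\overset{(b)}\le aD_t+\frac2M.$$

Step (a) uses $\psi\ge0$ and Cauchy–Schwarz. Step (b) uses $\mathbb E(Y-a)_+^2\le e^{-a^2/2}/2$.

*Closing the induction.* We have $\sum_{t\le m}\kappa_t\le1$, and telescoping the potential gives $\sum_{t\le m}D_t\le1$. Consequently,

$$\sum_{t\le m}\|v_t\|^2\le6,\qquad\sum_{t\le m}\|\Sigma_{t+1}^{1/2}v_t\|\le a+\tfrac72.$$

Since $s_L\le M^{-2}$ and $\|v_t\|\le2$, we have $\rho_t\le\sqrt2\|\Sigma_{t+1}^{1/2}v_t\|+2/M$. Thus $\sum_{t\le m}\rho_t\le A$, and $\operatorname{tr}\Sigma_{m+2}\le1$.

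*All directions.* The matrix $Q_j(\Sigma)=s_j(\Sigma+s_jI)^{-1}$ lies between $0$ and $I$ and decreases as $\Sigma$ increases. Keep only the $j$th term in (11) and apply the Sherman–Morrison formula:

$$Q_j(\Sigma_{t+1})-Q_j(\Sigma_{t+2})\succeq\frac{v_t^j(v_t^j)^\top}{4A\rho_t+s_j^{-1}(v_t^j)^\top(\Sigma_{t+1}+s_jI)v_t^j}\succeq\frac{v_t^j(v_t^j)^\top}{5A^2\mu_t},$$

where $5A^2\mu_t:=4A\rho_t+2\|v_t\|^2+1/M$. These weights satisfy $\sum_t\mu_t\le(4A^2+13)/(5A^2)\le1$.

Summing over $t$ gives $\sum_t\langle u,v_t^j\rangle^2/\mu_t\le5A^2\|u\|^2$ for each $j$. The triangle inequality over the $L+1$ scales proves (6). □

## APPENDIX B: PROOF OF THEOREM 1

Throughout a phase we have $G_t>3\bar G/4$, $\underline\Phi_t\ge\nu-\bar G/2$, and $\overline\Phi_t\le\nu+\bar G/2$. Therefore

$$\underline\Phi_t<\nu,\qquad\overline\Phi_t>\nu+\bar G/4.\tag{13}$$

The first inequality makes $\mathcal K_t$ nonempty. Indeed, take a minimizer $w$ of $\sigma\circ\underline f_t$, with $z=\nu\mathbf 1$ for the simplex and $z=\underline f_t(w)$ otherwise. Note also that $z_{t,n}\ge f_n(0)-1$, so $r_{t,n}\le2$.

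*Budget.* Let $v_t=(w_{t+1}-w_t,\,z_{t+1}-z_t)$. Suppose client $n$ uploads in round $t$, and $t+1$ lies in the same phase. The next point satisfies the new constraint in (5), so

$$r_{t,n}\le\langle g_{t,n},w_t-w_{t+1}\rangle+z_{t+1,n}-z_{t,n}\le\sqrt2\|v_t\|.\tag{14}$$

By Lemma 1, the squared residuals of the uploads in one phase sum to at most $12R^2+4\le16R^2$. The stopping test allows at most $1+2\ln(T+1)$ phases. Each upload takes time less than $r_{t,n}^2/\lambda$, which proves (2).

*Output.* By the minimax theorem, the duality gap is at most the final value of $G_t$. If the algorithm stops early, this is at most $(T+1)^{-1/2}\le\mathcal E$.

Otherwise, apply steps 2 and 3 also at $t=T+1$, for the analysis only. The phases then partition $[T+1]$ into intervals. Number them backward from $i=0$, so that $\bar G_i\ge(4/3)^iG_{T+1}$. We turn the run into a profile.

*One phase.* Let $e$ be the last index of phase $i$. Take a saddle point $(w^\circ,p^i)$ of $\langle p,\overline f_e(w)\rangle$. The optimality condition at $w^\circ$ yields 1-Lipschitz affine functions $\phi_n\le\overline f_{e,n}$, tangent at $w^\circ$, such that $\langle p^i,\phi(w)\rangle\ge\overline\Phi_e$ on $\mathcal W$. For $t$ in the phase, set

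$$\gamma'_{t,n}=(\phi_n(w_t)-z_{t,n})_+\in[0,2].$$

Since $\langle p^i,z_t\rangle\le\nu$, inequality (13) gives

$$\langle p^i,\gamma'_t\rangle\ge\bar G_i/4.\tag{15}$$

Take the weights $\mu_t$, $t<e$, from Lemma 1, and put $\mu_e=1$. Let $Q=2R^2\Lambda^2$. The value of $\Lambda$ in Appendix A gives $Q\ge\max\{11,\lambda B\}$. The map $(w,z)\mapsto\phi_n(w)-z_n$ is affine and $\sqrt2$-Lipschitz, so (6) gives

$$\sum_{t<e}\frac{(\gamma'_{t+1,n}-\gamma'_{t,n})^2}{\mu_t}\le Q,\tag{16}$$

where the sum is within the phase. We also claim that

$$(\gamma'_{t,n})^2\le Q(\mu_t+c_{t,n}/B).\tag{17}$$

This is immediate if $t=e$ or $c_{t,n}=\infty$. In all other cases, client $n$ reported in round $t<e$. Then $\phi_n(w_t)\le\overline f_{e,n}(w_t)\le f_n(w_t)$, so $\gamma'_{t,n}\le(r_{t,n})_+$. The selection rule and (14) give $(r_{t,n})_+^2\le\max\{\lambda c_{t,n},2\|v_t\|^2\}$. Finally, (6) with $u=v_t$ gives $2\|v_t\|^2\le Q\mu_t$.

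*Joining the phases.* Let $\pi_i$ be proportional to $(\sqrt3/2)^i$, with sum 1. Then $\pi_i\ge(\sqrt3/2)^i/8$. Set $p=\sum_i\pi_ip^i\in\mathcal P$, and for $t$ in phase $i$ set

$$b_t=\frac{\pi_i\mu_t}2,\qquad\gamma_t=\frac{\pi_i\gamma'_t}{3R\Lambda}.$$

We have $\sum_tb_t\le1$, and (17) implies (7).

By (16), the steps inside phase $i$ contribute at most $2Q\pi_i/(9R^2\Lambda^2)$ to (8). The step into phase $i-1$ has size at most $2\pi_{i-1}/(3R\Lambda)$, so it contributes at most $11\pi_i/(9R^2\Lambda^2)$. The total is at most $3Q/(9R^2\Lambda^2)<1$, and we have a profile. By (15),

$$\langle p,\gamma_t\rangle\ge\frac{\pi_i^2\bar G_i}{12R\Lambda}\ge\frac{G_{T+1}}{768R\Lambda}\quad\text{for every }t.$$

This proves (9). □

## APPENDIX C: PROOF OF THEOREM 2

*The instances.* Take orthonormal vectors $e_1,\dots,e_M$ and numbers $\beta_j>0$ with sum at most 1. Take $p\in\mathcal P$, $\delta\ge0$, and $\gamma_1,\dots,\gamma_M\in\mathbb R^N_+$. Put

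$$\epsilon=\min_j\langle p,\gamma_j\rangle,\qquad a_j=\langle p,\gamma_j\rangle-\epsilon,\qquad\tilde\gamma_{j,n}=\gamma_{j,n}-a_j.$$

With $y_0=1$ and $y_j=\langle e_j,w\rangle/\sqrt{\beta_j}$, define the affine *pieces*

$$\ell_{n,j}(w)=\sum_{i=1}^j\tilde\gamma_{i,n}(y_{i-1}-y_i)-a_jy_j-j\delta,\qquad\ell_{n,0}=0.\tag{18}$$

Let $f_n=\max_{j\in J_n}\ell_{n,j}$, where each index set $J_n$ contains $M$. A client uploads the gradient of its maximizing piece of least index. For $j\ge1$,

$$\|\nabla\ell_{n,j}\|^2=\sum_{1\le i<j}\frac{(\tilde\gamma_{i+1,n}-\tilde\gamma_{i,n})^2}{\beta_i}+\frac{\gamma_{j,n}^2}{\beta_j}.\tag{19}$$

At the point $\sum_j\sqrt{\beta_j}e_j\in\mathcal W$, all $y_j$ equal 1 and all pieces are nonpositive. So $\min\Phi\le0$, and the error of any $w$ is at least

$$\sum_np_n\ell_{n,M}(w)=\epsilon-\langle p,\gamma_M\rangle y_M-M\delta.\tag{20}$$

If $\gamma$ comes from a profile, then (8) and the triangle inequality give $\sum_t(\tilde\gamma_{t+1,n}-\tilde\gamma_{t,n})^2/b_t\le4$.

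*Part (i).* Take a profile, and set $M=T+1$ and $\delta=0$. Write $w_{T+1}=\hat w$ and $S_{T+1}=[N]$. We build the instance during the run.

When $w_t$ is announced, choose $e_t$ orthogonal to $w_1,\dots,w_t$ and to the earlier $e_i$. When $S_t$ is announced, put $t$ in $J_n$ exactly for $n\in S_t$, and set

$$\beta_t=\frac12\Big(b_t+\sum_{n\in S_t}\frac{c_{t,n}}B\Big).$$

By (2), these numbers sum to at most 1.

At $w_t$ we have $y_j=0$ for all $j\ge t$. All pieces of a client with $j\ge t$ therefore have the same value, which depends only on earlier choices. Since $M\in J_n$, every report is determined before $S_t$ is chosen. For $n\in S_t$, the least maximizing index is at most $t$, so the upload does not depend on later choices either. Also $f_n(0)=\tilde\gamma_{1,n}$ is known from the start. The run is thus consistent with the final instance.

By (7) and (19), all squared gradient norms are at most $8+2=10$. By (20), the error is at least $\epsilon$. Divide the losses by $\sqrt{10}$ and take $\epsilon$ close to $\mathcal E$.

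*Random directions.* Call $e_i$ *hidden* as long as no piece of index at least $i$ has been uploaded. The next lemma is a form of the standard rotation argument [11].

**Lemma 2.** *Suppose each piece of index $j$ is a fixed affine function of $\langle e_1,w\rangle,\dots,\langle e_j,w\rangle$, and let $\delta>0$. Draw $(e_i)_{i\le M}$ uniformly among orthonormal systems. For large enough $d$ and any algorithm, the following holds with probability at least $7/8$. At every broadcast point and at the output, replacing the inner products with the hidden directions by zero changes each piece by less than $\delta/2$.*

*Proof.* It suffices to bound these inner products by some $\eta>0$ that does not depend on $d$. Fix the algorithm's random seed, an index $i$, and all $e_j$ with $j\ne i$. Then $e_i$ is uniform on the unit sphere of a subspace $E$ of dimension $d-M+1$.

While $e_i$ is hidden, the run depends on it only through the numbers $\langle e_i,w_t\rangle$. Replace all points chosen afterward by 0. Each of $w_1,\dots,w_{T+1}$ is then a function of the earlier such numbers.

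Successively choose orthonormal $q_t\in E$ so that the projection of $w_t$ onto $E$ lies in the span of $q_1,\dots,q_t$. Condition on $\langle e_i,q_s\rangle$ for $s<t$. Then $q_t$ is fixed, and the remaining component of $e_i$ is uniform on a sphere of radius at most 1 in a space of dimension at least $d-M-T$. Hence

$$\mathbb E\max_t\langle e_i,w_t\rangle^2\le\sum_t\mathbb E\langle e_i,q_t\rangle^2\le\frac{T+1}{d-M-T}.$$

Markov's inequality and a union bound over $i$ finish the proof. □

In the remaining parts we work on this event. If index $M$ is never uploaded, (20) gives an error of at least $\epsilon-(M+1)\delta$. A bound on the expected error for random directions also holds for some fixed choice of them.

*Part (ii).* Take a profile, $M=T+1$, $\beta=b$, and $J_n=\{t\in[T+1]:c_{t,n}=0\}$. By (19), the losses are $\sqrt5$-Lipschitz.

Suppose only indices below $t$ were uploaded before round $t$. With the hidden inner products set to zero, $\ell_{n,j}=\ell_{n,t}-(j-t)\delta$ for $j>t$. Every reachable client has $t\in J_n$, so it uploads an index at most $t$. By induction, index $M$ is never uploaded.

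After scaling, the expected error is at least $\frac78(\epsilon-(M+1)\delta)/\sqrt5$. This exceeds $\mathcal E/4$ for a suitable profile and small $\delta$.

*Part (iii).* Let $k=h+1$, $M=Nk^2$, and $W_k=n_1\cdots n_M$. Take

$$p=\mathbf 1/N,\qquad\gamma_{j,n}=N\epsilon\,\mathbb 1[n_j=n],\qquad J_n=\{0,\dots,M\},$$

so that all $a_j$ vanish. Let $\beta_j=1/(2Nk)$ when $k$ divides $j$, and $\beta_j=1/(2Nk^2)$ otherwise. Each sequence $(\gamma_{j,n})_j$ changes at most $2k$ times, always just after a multiple of $k$. Thus (19) is at most $6N^3k^2\epsilon^2$, and we set $\epsilon=1/(\sqrt6N^{3/2}k)$.

Let $i$ be the largest index uploaded before a given round, or 0 if there is none. With the hidden inner products set to zero,

$$\ell_{n,j}=\ell_{n,i}+\gamma_{i+1,n}y_i-(j-i)\delta\qquad(j>i).$$

So the largest index grows by at most one in that round, and only if client $n_{i+1}$ uploads. Reaching index $M$ would make $W_k$ affordable, which it is not. The first bound follows for small $\delta$, because $7/(8\sqrt6)>1/3$.

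It remains to show that $\mathcal E\le4/(h+1)$. Since $\mathcal E\le1$, we may assume $h\ge4$. Fix a profile and an affordable placement of $W_h$, and let $s_l$ be the first round of its $l$th repetition.

For each client $n$, (7) and Cauchy–Schwarz bound the sum of $\gamma_{t,n}$ over its $h^2$ upload rounds by $\sqrt2h$. By (8), the total variation of $(\gamma_{t,n})_t$ is at most 1. Comparing $\gamma_{s_l,n}$ with the average over the client's $h$ uploads in repetition $l$ gives $\sum_l\gamma_{s_l,n}\le\sqrt2+1$. Averaging with $p$ yields $\mathcal E\le(1+\sqrt2)/h\le4/(h+1)$. □

## APPENDIX D: PROOF OF THEOREM 3

*Part (i).* We run a form of communication sliding [19] on the word $W_k$. Let $X=\mathcal W\times(f(0)+[-1,1]^N)$ and

$$\varphi_n(w,z)=\sigma(z)/N+(f_n(w)-z_n)_+.$$

Then $\sum_n\varphi_n(w,z)\ge\Phi(w)$, with equality at $u^*=(w^*,f(w^*))$, where $w^*$ minimizes $\Phi$. Each $\varphi_n$ is $\sqrt6$-Lipschitz, and one upload with its loss report provides a subgradient of $\varphi_n$.

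Initialize $\bar u_0=v_n=(0,f(0))$ and $y_{0,n}=0$, so that $\|\bar u_0-u^*\|^2\le N+1$. In repetition $l$, put $a_{l,n}=\bar u_{l-1}-y_{l-1,n}$. In each of client $n$'s $k$ rounds, obtain a subgradient $g$ of $\varphi_n$ at

$$u=\Pi_X\Big(\frac{a_{l,n}+kv_n}{k+1}\Big),$$

and replace $v_n$ by $v_n'=u-g/k$. Let $u_{l,n}$ be the mean of these $k$ points. At the end of the repetition, set $\bar u_l=\frac1N\sum_nu_{l,n}$ and $y_{l,n}=y_{l-1,n}+u_{l,n}-\bar u_l$.

The projection and subgradient inequalities give

$$\varphi_n(u)-\varphi_n(u^*)+\langle u-a_{l,n},u-u^*\rangle\le\frac k2\big(\|v_n-u^*\|^2-\|v_n'-u^*\|^2\big)+\frac3k.$$

The left side is convex in $u$. Summing over all rounds and dividing by $k$, we obtain

$$\sum_{l,n}\big[\varphi_n(u_{l,n})-\varphi_n(u^*)+\langle u_{l,n}-a_{l,n},u_{l,n}-u^*\rangle\big]\le\frac{N(N+1)}2+3N.$$

Because $\sum_ny_{l,n}=0$, the inner products sum to

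$$N\sum_l\langle\bar u_l-\bar u_{l-1},\bar u_l-u^*\rangle+\sum_{l,n}\langle y_{l,n},y_{l,n}-y_{l-1,n}\rangle\ge-\frac{N(N+1)}2+\frac12\sum_n\|y_{k,n}\|^2.$$

Output the model part of $\hat u=\frac1k\sum_{l=1}^k\bar u_l$. The mean of $u_{l,n}$ over $l$ is $\hat u+y_{k,n}/k$, so

$$k\varphi_n(\hat u)\le\sum_l\varphi_n(u_{l,n})+\sqrt6\|y_{k,n}\|\le\sum_l\varphi_n(u_{l,n})+3+\tfrac12\|y_{k,n}\|^2.$$

Together these inequalities bound the error by $N(N+7)/k$. Take $k=h$.

*Part (ii).* Let $I=2+\lfloor\log_4T\rfloor$. Run the method of part (i) on $W_1,W_2,W_4,\dots$ in turn. Serve each letter of $W_k$ in the next round in which that client's upload time is at most $B/(Nk^2I)$. At most $I$ words are started, so (2) holds. Output the result of the last completed word, or 0 if there is none.

If $h<4\sqrt{NI}$, the trivial error bound 2 suffices. Otherwise, let $k$ be the largest power of two not exceeding $h/(4\sqrt{NI})$.

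In an affordable placement of $W_h$, at most $Nk^2I\le h^2/16$ uploads exceed the threshold for $W_k$. At most $h/8$ repetitions contain $h/2$ or more of these uploads. At least $2k$ other repetitions remain, and each offers every client at least $k$ uploads within the threshold.

These uploads contain $W_1W_2W_4\cdots W_k$ as a subsequence. The earlier words have larger thresholds, so by induction the greedy rule serves each letter no later than this subsequence does. It therefore completes $W_k$, and its error is at most $8N(N+7)\sqrt{NI}/h$.

*Part (iii).* For $j\le J$, trace $j$ begins with blocks $i=1,\dots,j$. Block $i$ has $N4^i$ rounds, in which all upload times equal $B/(N4^i)$. All later times are infinite. On this trace, $h\ge2^j$. Applying (7) at the least $b_t$ in block $j$ gives $\mathcal E\le\sqrt{2/(N4^j)}$.

Give all clients the loss

$$f^{M}(w)=\max_{1\le i\le M}\{-\langle e_i,w\rangle-i\delta\},\qquad\delta=\frac1{2(T+2)^2},$$

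with random orthonormal $e_i$. On the event of Lemma 2, the maximizing index at a broadcast point exceeds the largest previously uploaded index by at most one.

Run the algorithm on trace $J$ with $f^{T+1}$. Let $k_j$ count the rounds with an upload in the first $j$ blocks. The budget implies $\sum_jk_j/(N4^j)\le4/3$. Hence some $j>J/2$ has $\mathbb Ek_j\le3N4^j/J$. Put

$$M=\min\{T+1,\lceil12N4^j/J\rceil\}\le13N4^j/J.$$

With probability at least $5/8$, both $k_j<M$ and the event of Lemma 2 hold.

Now run the algorithm on trace $j$ with $f^M$, using the same seed and directions. On the event above, causality makes the two runs agree through block $j$. No upload is possible afterward, so index $M$ is never uploaded.

Apply Lemma 2 to the second run. With probability at least $1/2$, we have $f^M(\hat w)\ge-(M+1)\delta\ge-1/(2\sqrt M)$, whereas $\min_{\mathcal W}f^M\le-1/\sqrt M$. The expected error is therefore at least

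$$\frac1{4\sqrt M}\ge\frac{\sqrt J}{15\sqrt N\,2^j}.$$

The bounds on $h$ and $\mathcal E$ complete the proof. □

## APPENDIX E: PROOF OF PROPOSITION 1

*Lower bound.* Take $p$ uniform. Let $\gamma_{t,n}=\min\{\sqrt N/(2K),\sqrt{H/T}\}$ for the faded client and 0 for the others, with $\gamma_{T+1}=\gamma_T$. Let $b_t=1/(2K)$ at $T+1$ and at the ends of the first $K-1$ blocks. Spread the remaining mass over the other rounds.

Each client has at most $2K/N$ jumps, and $N\le K$, so (7) and (8) hold. Together with $\mathcal E\ge(T+1)^{-1/2}$, this gives the lower bound.

*Upper bound.* Take a profile with $\epsilon=\min_t\langle p,\gamma_t\rangle$. Call a block *light* if its faded client has $p_n\le2/N$. More than half of the blocks are light, so one of their rounds has $b_t\le2/T$. In that round, (7) gives

$$\epsilon\le\sqrt{3/T}+(2/N)\sqrt{H/T}.$$

For the other estimate, let $m_l$ be the sum of $b_t$ over block $l$, and let $t_l$ be the round of that block with the least $b_t$. Put $\eta_l=\sqrt{m_l/\tau+1/T}$, so that $\sum_l\eta_l\le K\sqrt{2/T}$. For a light block $l<K$ with faded client $n$, conditions (7) and (8) give

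$$\epsilon\le\eta_l+p_n\gamma_{t_l,n}\le\eta_l+\eta_{l+1}+p_n\sqrt{(m_l+m_{l+1})V_l},$$

where $V_l$ is the part of client $n$'s sum in (8) over $t_l\le t<t_{l+1}$.

There are at least $K/4$ such blocks. The $V_l$ belonging to one client sum to at most 1, so the terms $p_n^2V_l$ sum to at most $2/N$. Cauchy–Schwarz now gives $K\epsilon/4\le2K\sqrt{2/T}+2/\sqrt N$. Since $K=T/\tau$, this proves (10). □
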